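\documentclass[11pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newenvironment{prf}{\trivlist\item[\hskip\labelsep{\bf Proof.}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\head}[1]{\par\vspace{5mm}{\bf #1}\par\nopagebreak\vspace{3mm}}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Mat}{\mathrm{M}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Dual trellises and Fourier classification of group systems over finite nonabelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{ABSTRACT}

We develop Fourier analysis for complete time invariant group systems (group shifts) over an arbitrary finite group. For time axis $\Z^r$, $r\ge1$, we prove that the shift on the group von Neumann algebra of the finite sequences is a noncommutative Bernoulli shift: it is conjugate to the shift on an infinite tensor power of a finite dimensional algebra. For each $r$, two numbers classify these shifts up to trace preserving conjugacy. They are the growth rate of the number of finite sequences and the growth rate of the mean logarithmic degree of an irreducible representation. For time axis $\Z$ we also construct a finite dual trellis, which performs the Fourier transform with bounded memory and gives both numbers exactly. If the system is strongly controllable, its irreducible representations correspond 1-1 to the finite paths of the dual trellis.

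\head{1. INTRODUCTION}

The time domain theory of group systems does not need commutativity. Kitchens \cite{KIT} proved that a group shift on $\Z$ with a dense orbit is topologically conjugate to a full shift, so that one number, the entropy, classifies it. Building on Willems \cite{JW}, Forney and Trott \cite{FT} obtained the state group, minimal trellis, and canonic encoder of a group system. Loeliger and Mittelholzer \cite{LM} developed the theory from the side of the trellis.

The harmonic theory has been much less complete. For abelian alphabets, Forney and Trott \cite{FT2} describe the characters of a group system by means of a dual system. They remark that they assume commutativity only in order to use Pontryagin duality, and they leave nonabelian duality aside. Mackenthun \cite{MK} proposed a time and harmonic theory for nonabelian systems (see also \cite{MK2}). He compares encoders that multiply the same generators in different orders, and finds that time symmetry and harmonic symmetry can both break. His spectral domain is defined by analogy, and representations do not appear in it.

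This leaves two basic questions. Do the irreducible representations of a nonabelian group system have a finite state description, as its sequences do? And is there a harmonic counterpart of the theorem of Kitchens, which reduces convolution on a group system to a memoryless form and classifies the result? We answer both affirmatively for finite alphabets and time invariant systems.

For the first question the time axis is $\Z$. From a trellis section with state group $\Sigma$ we construct a finite graph, the {\it dual trellis}. A dual state is a subgroup of $\Sigma$ with a class in its Schur multiplier, up to conjugacy, and each edge carries a positive integer, its degree. The Fourier transform on a window of any length is a cascade of copies of one finite dimensional lossless map, and Plancherel measure is a Markov chain on the dual trellis (Theorem \ref{trellis}). For a strongly controllable system, the irreducible representations of the whole system are exactly the finite dual paths (Theorem \ref{dual}).

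The answer to the second question is our main result, and it holds for every time axis $\Z^r$, with no controllability assumption. Let $\Delta$ be the group of finite sequences of the system, and let $L(\Delta)$ be the von Neumann algebra of convolution operators on $\ell^2(\Delta)$. We call two systems {\it Fourier equivalent} if these algebras are isomorphic by a map that respects the trace and the shift. Such a map is a lossless time invariant transform taking convolution to convolution. If $\Delta_F$ is the subgroup supported in a cube $F$, put
$$
h=\lim\frac{\log|\Delta_F|}{|F|},\qquad
\delta=\lim\frac1{|F|}\sum_{\chi\in\Irr(\Delta_F)}\frac{\chi(1)^2}{|\Delta_F|}\log\chi(1).
$$
We prove that {\it the shift on $L(\Delta)$ is conjugate to the shift on an infinite tensor power of a finite dimensional algebra, and two systems with the same time axis are Fourier equivalent if and only if they have the same $h$ and the same $\delta$} (Theorems \ref{bern} and \ref{class}). In particular, every system is Fourier equivalent to its time reversal. For $r=1$ the dual trellis makes Fourier equivalence decidable. Fourier equivalence is coarser than isomorphism of group systems, and the transforms we construct for it need not have a finite window.

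When $\Delta$ is abelian, $\delta=0$ and $L(\Delta)$ is the algebra of bounded measurable functions on the compact dual group. The main result is then a case of the Bernoulli theorems for automorphisms of compact groups \cite{LD,RS}, together with Ornstein's isomorphism theorem. Those theorems concern commutative algebras of functions, even when the compact group is nonabelian. Shifts on noncommutative algebras have an entropy, due to Connes and St{\o}rmer \cite{CS}, but finite range does not make them memoryless. For example, take self-adjoint unitaries $u^t$, $t\in\Z$, which anticommute for adjacent times and commute otherwise. They generate a factor whose shift has entropy $\frac12\log2$ \cite{NS}, while a tensor power of a full matrix algebra has entropy $\log d$ for an integer $d$. For group systems we remove this obstruction by using the center of $L(\Delta)$ as a source of random markers.

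The closest work on the first question is as follows. Wentworth-Nice \cite{WN} defines the dual of a nonabelian block code as a multiset of representations of the ambient product group. Marberg \cite{MB} and Fuchs and Kirillov \cite{FK} describe the representations of unitriangular groups truncated to two diagonals; these groups are the windows of one group system, whose dual trellis has two states. Fast Fourier transforms for large classes of finite groups are built from subgroup chains and Clifford theory \cite{MRR,UM,QL}. Those results bound the number of operations, whereas ours gives one finite machine for all window lengths.

We use several known ideas. Section 3 is Clifford theory in the graded form of Dade \cite{DA}, and the same pairs of subgroup and cohomology class occur in \cite{BZS,OS}. Lemma \ref{split} is a finite version of a split inclusion \cite{DL}. The limit in Theorem \ref{merge} is an equivariant version of the approximation argument behind the uniqueness of the hyperfinite factor \cite{MvN}.

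Section 2 fixes notation. Section 3 defines dual states, and Section 4 builds the dual trellis. Section 5 shows that $h$ and $\delta$ are invariants and determines the center of $L(\Delta)$. Section 6 factors $L(\Delta)$ into matrix registers over its center. Section 7 proves the classification. The proofs in Sections 5 and 6 do not depend on Sections 3 and 4.

\head{2. GROUP SYSTEMS}

Let $A$ be a finite group and $r\ge1$. A {\it group system} is a closed subgroup $C$ of $A^{\Z^r}$ invariant under the shifts $(\sigma^sa)^t=a^{t-s}$. As in \cite{MK}, the component of $a$ at time $t$ is $a^t$. The {\it support} of $a$ is the set of $t$ with $a^t\ne1$. Let $\Delta$ be the group of sequences in $C$ with finite support. For finite $F\subset\Z^r$, let $\Delta_F$ consist of those supported in $F$. Then $\Delta_F$ is a finite normal subgroup of $\Delta$. If $F$ and $F'$ are disjoint, then $\Delta_F$ and $\Delta_{F'}$ commute and have trivial intersection. We write $F_n=\{0,\ldots,n-1\}^r$.

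For a finite group $G$, {\it Plancherel measure} gives $\chi\in\Irr(G)$ the weight $\chi(1)^2/|G|$. Let $\delta(G)$ be the mean of $\log\chi(1)$ for this measure. The {\it rate} and {\it degree rate} of $C$ are
\begin{equation}\label{rates}
h=\lim_{n\to\infty}n^{-r}\log|\Delta_{F_n}|,\qquad
\delta=\lim_{n\to\infty}n^{-r}\delta(\Delta_{F_n}).
\end{equation}
The limits exist by Corollary \ref{exist}. We write $\Mat_d$ for the algebra of complex $d\times d$ matrices.

The following lemma is proved in the same way as the Hilbert basis theorem.

\begin{lem}\label{gen}
There is an integer $\kappa\ge1$ such that the subgroups $\Delta_{t+F_\kappa}$, $t\in\Z^r$, generate $\Delta$.
\end{lem}

\begin{prf}
Let $\preceq$ be the degree lexicographic well ordering of $\N^r$, where $0\in\N$. For $g\in A$, let $I_g$ be the set of $t\in\N^r$ for which some $a\in\Delta$ has $a^t=g$ and support in $\{s\in\N^r:s\preceq t\}$. By Dickson's lemma, $I_g$ has finitely many coordinatewise minimal elements. Choose such a sequence $a$ for each $g$ and each minimal element.

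Let $b\ne1$ in $\Delta$ have support in $\N^r$, with $\preceq$-largest point $t$. Then $t\in I_{b^t}$. So a shift of a chosen sequence, by a vector in $\N^r$, has largest support point $t$ and agrees with $b$ there. Dividing by it lowers the largest support point. By induction $b$ is a product of shifts of chosen sequences. Every element of $\Delta$ has a shift supported in $\N^r$.
\end{prf}

In the rest of this section, and in Sections 3 and 4, let $r=1$. By \cite{KIT,FT}, $C$ is isomorphic to the group of paths in its canonic trellis. The trellis section consists of a finite {\it state group} $\Sigma$, a finite {\it branch group} $B$, and homomorphisms $b\mapsto b^-$ and $b\mapsto b^+$ of $B$ onto $\Sigma$. A path is a sequence of branches with $(b^t)^+=(b^{t+1})^-$. The system is {\it $\ell$-controllable} if every state can be reached from every state by a path of length $\ell$, and {\it strongly controllable} if this holds for some $\ell$.

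Let $G_n$ be the group of path segments $(b^0,\ldots,b^{n-1})$, with $G_0=\Sigma$. Its order is $|\Sigma|(|B|/|\Sigma|)^n$. The segments whose two end states are trivial form a normal subgroup isomorphic to $\Delta_{F_n}$, of index at most $|\Sigma|^2$.

If $N\lhd G$, the characters of $G$ above the orbit of $\theta\in\Irr(N)$ have the same total Plancherel weight as that orbit. Their degrees lie between $\theta(1)$ and $[G:N]\theta(1)$. Hence $0\le\delta(G)-\delta(N)\le\log[G:N]$, and
\begin{equation}\label{rates1}
h=\log(|B|/|\Sigma|),\qquad \delta=\lim\delta(G_n)/n.
\end{equation}

\head{3. DUAL STATES}

The group algebra $\CC[G_n]$ is graded by the last state of a segment. We show that, after full matrix factors are removed, such a graded algebra has only finitely many possible summands.

\begin{defn}
A {\rm $\Sigma$-algebra} is a nonzero finite dimensional $C^*$-algebra with a vector space decomposition $R=\bigoplus_{s\in\Sigma}R_s$ such that $R_sR_{s'}\subset R_{ss'}$, $R_s^*=R_{s^{-1}}$, and each $R_s$ contains a unitary $u_s$.
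\end{defn}

We say the elements of $R_s$ have {\it grade} $s$. Isomorphisms of $\Sigma$-algebras preserve adjoints and grades. Note that $R_s=R_1u_s$. Conjugation by $u_s$ gives an action of $\Sigma$ on the minimal central projections of $R_1$, which does not depend on the choice of $u_s$. We call $R$ {\it basic} if $R_1$ is commutative and this action is transitive.

\begin{lem}\label{decomp}
Every $\Sigma$-algebra is a direct sum of algebras $\Mat_d\otimes S$, where $S$ is basic and $\Mat_d$ has grade $1$. There is one summand for each orbit of $\Sigma$ on the minimal central projections of $R_1$.
\end{lem}

\begin{prf}
The sum of the projections in an orbit is central in $R$ and has grade $1$. So we may assume there is one orbit $\Omega$. Then $R_1\simeq\bigoplus_{\omega\in\Omega}\Mat_d$ for a single $d$. Let $N$ be the diagonal copy of $\Mat_d$, and let $S$ be its commutant in $R$. Multiplication gives an isomorphism $N\otimes S\to R$. Since $N\subset R_1$, the algebra $S$ is graded, and $S_1$ is the center $\CC^\Omega$ of $R_1$.

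Any two unital embeddings of $\Mat_d$ in $R_1$ are conjugate by a unitary of $R_1$, as one sees in each simple summand. So there is a unitary $w_s\in R_1$ with $u_sxu_s^*=w_sxw_s^*$ for all $x\in N$. Then $w_s^*u_s$ is a unitary in $S_s$, and it acts on $\Omega$ as $u_s$ does. Thus $S$ is basic.
\end{prf}

\begin{lem}\label{finite}
There are finitely many basic $\Sigma$-algebras up to isomorphism. Each has dimension $k|\Sigma|$, where $k=\dim S_1\le|\Sigma|$.
\end{lem}

\begin{prf}
We have $S_1=\CC^\Omega$, where $\Omega=\Sigma/K$ for a subgroup $K$. Let $\TT$ be the unit circle. The relation $u_su_{s'}=\alpha(s,s')u_{ss'}$ defines a 2-cocycle with values in $\TT^\Omega$. The algebra is determined by $\Omega$ and the class of $\alpha$ in $H^2(\Sigma,\TT^\Omega)$. This group is annihilated by $|\Sigma|$, and $\TT^\Omega$ is divisible. Hence every class contains a cocycle whose coordinates are $|\Sigma|$-th roots of unity, and there are finitely many of these.
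\end{prf}

A {\it dual state} is an isomorphism class $v$ of basic $\Sigma$-algebras. Since $H^2(\Sigma,\TT^\Omega)\simeq H^2(K,\TT)$, it is specified by a subgroup $K$ and a class in its Schur multiplier. Fix an algebra $S_v$ in each class, and let $k(v)=\dim(S_v)_1$. The {\it identity state} $v_0$ has $S_{v_0}=\CC[\Sigma]$.

\head{4. THE DUAL TRELLIS}

\head{4.1 The Fourier transform of a window}

For a $\Sigma$-algebra $R$, define
$$
R*B=\bigoplus_{b\in B}R_{b^-}\otimes b\ \subset\ R\otimes\CC[B],
$$
and give $R_{b^-}\otimes b$ the grade $b^+$. This is again a $\Sigma$-algebra, since $u_{b^-}\otimes b$ is unitary and $b\mapsto b^+$ is onto. The operation respects isomorphisms and direct sums, and
\begin{equation}\label{step}
(\Mat_d\otimes R)*B=\Mat_d\otimes(R*B),\qquad \CC[G_n]*B=\CC[G_{n+1}].
\end{equation}
For each dual state $v$, use Lemma \ref{decomp} to fix an isomorphism
\begin{equation}\label{phi}
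\Phi_v:\ S_v*B\ \longrightarrow\ \bigoplus_{e:\,e^-=v}\Mat_{d(e)}\otimes S_{e^+}.
\end{equation}
We regard each summand $e$ as an edge from $e^-=v$ to $e^+$, with {\it degree} $d(e)$. The part of this finite graph that can be reached from $v_0$ is the {\it dual trellis}. Comparing dimensions in (\ref{phi}) shows that the numbers
$$
P(e)=\frac{d(e)^2\,k(e^+)\,|\Sigma|}{k(e^-)\,|B|}
$$
sum to $1$ over the edges leaving any state.

\begin{thm}\label{trellis}
Let $C$ be a group system on $\Z$. For every $n$ there is an isomorphism of $\Sigma$-algebras
\begin{equation}\label{ft}
\CC[G_n]\ \longrightarrow\ \bigoplus_\gamma \Mat_{d(e^0)}\otimes\cdots\otimes\Mat_{d(e^{n-1})}\otimes S_{v(\gamma)},
\end{equation}
where $\gamma=(e^0,\ldots,e^{n-1})$ runs over the dual paths from $v_0$, and $v(\gamma)$ is the last state. The map for $n+1$ is obtained from the map for $n$ by applying $\Phi_{v(\gamma)}$ to the last factor and the new branch.

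The irreducible representations of $G_n$ correspond 1-1 to the pairs $(\gamma,\psi)$ with $\psi\in\Irr(S_{v(\gamma)})$. The degree of $(\gamma,\psi)$ is $\psi(1)\prod_td(e^t)$. Under Plancherel measure, $\gamma$ has probability $\prod_tP(e^t)$.
\end{thm}

\begin{prf}
For $n=0$ take the identity map. Applying $*B$ to (\ref{ft}), and then using (\ref{step}) and (\ref{phi}), gives the next case. The irreducible representations can be read off from the right side. The Plancherel weight of a summand is its dimension divided by $|G_n|$. This is $k(v(\gamma))(|\Sigma|/|B|)^n\prod_td(e^t)^2$, which equals $\prod_tP(e^t)$ because $k(v_0)=1$.
\end{prf}

Thus a machine with memory $\bigoplus_vS_v$ reads one branch at a time, and emits an edge and a pair of matrix indices. A last transform of bounded size decomposes $S_{v(\gamma)}$.

The machine is lossless. Give each algebra the inner product defined by the normalized trace of its regular representation. Then every $*$-isomorphism is unitary. On $S_v*B$ this trace vanishes on the terms with $b\ne1$ and is uniform on $(S_v)_1\otimes1$, so it agrees with the product trace of $S_v\otimes\CC[B]$.

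\head{4.2 The representations of the whole system}

Assume $C$ is $\ell$-controllable. To remove the terminal label $\psi$, we make a particular choice of $\Phi_{v_0}$.

Let $\Sigma_j$ be the set of states reached from $1$ in $j$ steps, so that $1=\Sigma_0\subset\cdots\subset\Sigma_\ell=\Sigma$. Let $\Lambda$ be the group of one dimensional characters of $\Sigma$. The {\it depth} of $\lambda\in\Lambda$ is the largest $j\le\ell$ for which $\lambda$ is trivial on $\Sigma_j$. Let $\Lambda_0$ consist of those $\lambda$ with $\lambda(b^-)=1$ whenever $b^+=1$. In each coset of $\Lambda_0$ choose a character $\nu$ of greatest depth. For $\Lambda_0$ itself this is the trivial character.

We have $S_{v_0}*B=\CC[B]$, and
\begin{equation}\label{loop}
b\mapsto\nu(b^-)\,b^+
\end{equation}
is a graded $*$-homomorphism of $\CC[B]$ onto $\CC[\Sigma]$. On the subgroup $\{b:b^+=1\}$ it is a $B$-invariant character, and different cosets give different characters. The summand of $\CC[B]$ belonging to this character has dimension $|\Sigma|$, so (\ref{loop}) identifies it with $S_{v_0}$. Thus each $\nu$ gives a loop $e_\nu$ at $v_0$ of degree $1$. We take (\ref{loop}) as the corresponding component of $\Phi_{v_0}$.

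We call $e_1$ the {\it identity edge}. A bi-infinite dual path is {\it finite} if all but finitely many of its edges are $e_1$.

\begin{thm}\label{dual}
Let $C$ be a strongly controllable group system on $\Z$. There is a bijection $\gamma\mapsto\rho_\gamma$, commuting with the shift, from the finite dual paths to the equivalence classes of continuous irreducible unitary representations of $C$. The degree of $\rho_\gamma$ is $\prod_td(e^t)$.
\end{thm}

\begin{prf}
The group $C$ is the inverse limit of its groups of segments on intervals $[m,n)$. So every continuous irreducible representation comes from one of these groups, where it has a label $(\gamma,\psi)$ by Theorem \ref{trellis}. We follow the label as the interval grows.

Adding a time on the left prefixes $e_1$ to $\gamma$, since the $e_1$ component of $\Phi_{v_0}$ is $b\mapsto b^+$. Adding a time on the right pulls $\psi$ back along the surjection $S_v*B\to S_v$, $x\otimes b\mapsto x$. So $(\gamma,\psi)$ becomes $(\gamma e,\psi')$ for some $e$ and $\psi'$. If $v(\gamma)=v_0$ and $\psi=\lambda\in\Lambda$, then by (\ref{loop})
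\begin{equation}\label{next}
e=e_\nu,\qquad \lambda'(b^+)=(\lambda/\nu)(b^-),
\end{equation}
where $\nu$ is the chosen element of $\lambda\Lambda_0$ and $\psi'=\lambda'$. In particular $(\gamma,1)$ becomes $(\gamma e_1,1)$.

For a finite path $\gamma$, choose an interval outside which it equals $e_1$, and let $\rho_\gamma$ have label $(\gamma,1)$ on that interval. We have shown that this is independent of the interval. The map commutes with the shift. Theorem \ref{trellis} shows that it is injective and gives the degree.

For surjectivity, let $\rho$ come from $[m,n)$, and let $(\gamma,\psi)$ be its label on $[m,n+\ell)$. By controllability, every segment on $[m,n)$ extends to a segment on $[m,n+\ell)$ with last state $1$. So $\rho$ remains irreducible on the grade $1$ subalgebra. Hence $\psi$ is irreducible on the commutative algebra $(S_v)_1$, where $v=v(\gamma)$, and $\psi$ has degree $1$. The minimal projections of $(S_v)_1$ are unitarily conjugate in $S_v$, so there can be only one. Scaling the $u_s$ so that $\psi(u_s)=1$ shows $S_v\simeq\CC[\Sigma]$. Thus $v=v_0$ and $\psi=\lambda\in\Lambda$.

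Suppose $\lambda$ has depth $j<\ell$. By the choice of $\nu$, the character $\lambda/\nu$ is trivial on $\Sigma_j$. Then (\ref{next}) shows that $\lambda'$ is trivial on $\Sigma_{j+1}$. After at most $\ell$ further steps the terminal label is trivial, so $\rho$ comes from a finite path.
\end{prf}

\head{4.3 Counting representations}

Put $\zeta_G(w)=\sum_{\chi\in\Irr(G)}\chi(1)^{-w}$. Let $G_n^\circ\subset G_n$ be the tail-biting code, the group of segments with equal end states. It is the group of sequences in $C$ fixed by $\sigma^n$.

\begin{cor}\label{rational}
For a group system on $\Z$, the series $\sum_{n\ge1}\zeta_{G_n}(w)z^n$ is a rational function of $z$ and of $p^{-w}$ for finitely many primes $p$. If the system is strongly controllable, the same holds with $G_n^\circ$ or $\Delta_{F_n}$ in place of $G_n$.
\end{cor}

\begin{prf}
Let $\mathbf T(w)$ be the matrix whose $(v,v')$ entry is the sum of $d(e)^{-w}$ over the edges from $v$ to $v'$. By Theorem \ref{trellis},
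$$
\zeta_{G_n}(w)=\sum_v(\mathbf T(w)^n)_{v_0,v}\sum_{\psi\in\Irr(S_v)}\psi(1)^{-w}.
$$
This proves the first statement.

If the system is $\ell$-controllable and $n\ge\ell$, then $\CC[G_n]$ is a $(\Sigma\times\Sigma)$-algebra, graded by both end states. Equation (\ref{step}) holds with the branch group $\Sigma\times B$, in which $(s,b)$ goes from $(s,b^-)$ to $(s,b^+)$. Decompose $\CC[G_\ell]$ by Lemma \ref{decomp} and iterate as before. The group algebras of $G_n^\circ$ and $\Delta_{F_n}$ are obtained by keeping only the grades $(s,s)$, or only the grade $(1,1)$. This changes only the last tensor factor.
\end{prf}

\begin{cor}\label{compute}
For a group system on $\Z$, the degree rate is a rational linear combination of logarithms of primes. The coefficients can be computed from the trellis section.
\end{cor}

\begin{prf}
Let $\pi$ be the Ces\`aro limit of the state distribution of the Markov chain started at $v_0$. By (\ref{rates1}) and Theorem \ref{trellis},
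\begin{equation}\label{formula}
\delta=\sum_e\pi(e^-)P(e)\log d(e).
\end{equation}
The Ces\`aro limit of the powers of a stochastic matrix $\mathbf P$ is the projection onto the kernel of $I-\mathbf P$ along its range. So $\pi$ is rational and computable from the $P(e)$.

It remains to compute the dual trellis. The proof of Lemma \ref{finite} lists the basic algebras, with algebraic structure constants. By dimension, there are finitely many candidates for the right side of (\ref{phi}). The existence of a graded $*$-isomorphism between two such algebras is the solvability of a system of real polynomial equations with algebraic coefficients, which is decidable by Tarski's theorem.
\end{prf}

{\it Example.} Let $B$ and $\Sigma$ be the unitriangular groups of sizes $j+1$ and $j$ over $\mathbf F_q$, and let $b^-$ and $b^+$ be the upper left and lower right blocks of $b$. Then $G_n$ is the unitriangular group of size $n+j$ truncated to $j$ superdiagonals. Corollary \ref{rational} applies for every fixed $j$ and $q$.

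The case $j=2$ is the one studied in \cite{MB,FK}; we call it the {\it Heisenberg chain}. Here $b=(x,y,z)$, with $b^-=x$, $b^+=y$, and $z$ central. The subgroup $y=0$ has $q$ invariant characters, which give $q$ loops at $v_0$. Its other characters form $q-1$ orbits of size $q$. These give $q-1$ edges of degree $1$ to the state $v_1$ with $K=1$, for which $S_{v_1}\simeq\Mat_q$.

The grade $1$ part of $S_{v_1}*B$ is $\Mat_q\otimes\CC[\mathbf F_q]$, with the second factor central. So $q$ edges of degree $q$ leave $v_1$. In each summand, conjugation of $\Mat_q$ by the elements $(0,y,0)$ is implemented by a representation of $\mathbf F_q$ in $(S_{v_1})_1$, which commutes with those elements. Hence the cocycle is trivial and these edges return to $v_0$. The chain moves from $v_0$ to $v_1$ with probability $(q-1)/q$ and returns at once. Therefore
\begin{equation}\label{heis}
h=2\log q,\qquad \delta=\frac{q-1}{2q-1}\log q.
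\end{equation}

\head{5. THE CONVOLUTION ALGEBRA}

\head{5.1 Nets and entropy}

From now on $r\ge1$ is arbitrary. A {\it tracial system} is a von Neumann algebra $\cM$ with a faithful normal tracial state $\tau$ and a $\tau$-preserving action $\sigma$ of $\Z^r$. We write $\|a\|_2=\tau(a^*a)^{1/2}$. Two tracial systems are {\it conjugate} if there is a $*$-isomorphism preserving the trace and the action.

The {\it convolution algebra} $L(\Delta)$ is the weak closure of $\CC[\Delta]$ acting on $\ell^2(\Delta)$. Its trace is the coefficient of the identity, and the shift makes it a tracial system. Two group systems are {\it Fourier equivalent} if their convolution algebras are conjugate.

A {\it net} in a tracial system assigns to each finite $F\subset\Z^r$ a finite dimensional unital $*$-subalgebra $\cM(F)$. We require that $\cM(F)$ increase with $F$, that $\sigma^t\cM(F)=\cM(F+t)$, and that these algebras generate $\cM$. For disjoint $F,F'$, we also require $ab=ba$ and $\tau(ab)=\tau(a)\tau(b)$ for $a\in\cM(F)$ and $b\in\cM(F')$. The algebras $\CC[\Delta_F]$ form a net in $L(\Delta)$.

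Let $D=\bigoplus_i\Mat_{d_i}$ be finite dimensional, with a tracial state giving the $i$-th summand weight $p_i>0$. Put
$$
c(D)=-\sum_ip_i\log p_i,\qquad \delta(D)=\sum_ip_i\log d_i,\qquad H(D)=c(D)+\delta(D).
$$
The {\it tensor shift} $D^{\otimes\Z^r}$ is the infinite tensor power with the product trace and the shift. The algebras $D^{\otimes F}$ form a net in it.

Connes and St{\o}rmer \cite{CS} define a function $H(N_1,\ldots,N_k)$ of finite dimensional subalgebras of $(\cM,\tau)$, equal to the above for $k=1$. It has these properties.

(H1) If every $N_i$ is contained in $N$, then $H(N_1,\ldots,N_k)\le H(N)$.

(H2) If the $N_i$ commute pairwise and generate $N$, then $H(N_1,\ldots,N_k)=H(N)$.

(H3) For each dimension $n$ and $\epsilon>0$ there is $\eta>0$ as follows. If $\dim N_i=n$ and every point of the unit ball of $N_i$ is within $\eta$ of the unit ball of $N_i'$ in $\|\cdot\|_2$, for all $i$, then $H(N_1,\ldots,N_k)\le H(N_1',\ldots,N_k')+k\epsilon$.

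The next lemma is the usual computation of their entropy.

\begin{lem}\label{net}
For any net, $n^{-r}H(\cM(F_n))$ converges to its supremum. The limit is the same for all nets in a given tracial system.
\end{lem}

\begin{prf}
Let $\cM(\cdot)$ and $\cM'(\cdot)$ be nets. Fix $n$ and $\epsilon>0$, and put $N=\cM(F_n)$. As the cube $E$ grows, the trace preserving expectation onto $\cM'(E)$ tends to the identity in $\|\cdot\|_2$, uniformly on the compact unit ball of $N$. So for some cube $E$, of side $j$ say, (H3) applies to the pairs $\sigma^tN$, $\cM'(E+t)$.

The $k^r$ algebras $\sigma^tN$, $t\in nF_k$, generate their tensor product with the product trace. The corresponding sets $E+t$ lie in a cube of side $nk+j$. By (H2), (H3), and (H1),
$$
k^rH(N)\le H(\cM'(F_{nk+j}))+k^r\epsilon .
$$
Since $H(\cM'(F_m))$ increases with $m$, we obtain
$$
n^{-r}H(\cM(F_n))\le\liminf_m m^{-r}H(\cM'(F_m)).
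$$
Taking the nets equal proves the first statement, and exchanging them proves the second.
\end{prf}

We call the limit the {\it entropy} of the system. The entropy of $D^{\otimes\Z^r}$ is $H(D)$.

\begin{cor}\label{exist}
The limits (\ref{rates}) exist, and $L(\Delta)$ has entropy $h-\delta$.
\end{cor}

\begin{prf}
We have $\lfloor m/n\rfloor^r\log|\Delta_{F_n}|\le\log|\Delta_{F_m}|\le m^r\log|A|$, so $h$ exists and is finite. The weights of $\CC[\Delta_F]$ are the Plancherel weights. Therefore $H(\CC[\Delta_F])=\log|\Delta_F|-\delta(\Delta_F)$. Now use Lemma \ref{net}.
\end{prf}

\head{5.2 The center}

We need the following results on measure preserving actions of $\Z^r$ on standard probability spaces. An action is {\it Bernoulli} if it is isomorphic to the shift of an independent identically distributed process.

(E1) Bernoulli actions of equal entropy are isomorphic. A factor of a Bernoulli action is Bernoulli, and so is an action generated by an increasing sequence of Bernoulli factors \cite{OW}.

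(E2) Suppose a stationary finite valued process has independent restrictions to any two sets more than a fixed distance apart. Then it is a factor of a Bernoulli action \cite{SP}.

(E3) If the action $T$ is free, then for all $n$ and $\epsilon>0$ there is a set $Y$ such that the sets $T^tY$, $t\in F_n$, are disjoint and have total measure at least $1-\epsilon$ (Rokhlin's lemma; see \cite{OW}).

(E4) The orbit relation of a free ergodic action is isomorphic to the relation of eventual equality on $\{0,1\}^\N$ with the uniform product measure \cite{DY}.

Let $\cZ$ be the center of $L(\Delta)$, and put $\cZ(F)=\cZ\cap\CC[\Delta_F]$. Since $\Delta_F$ is normal, the expectation onto $\CC[\Delta_F]$ commutes with conjugation by $\Delta$, and so maps $\cZ$ into $\cZ(F)$. Hence the $\cZ(F)$ generate $\cZ$ and form a net in it. The minimal projections of $\cZ(F)$ correspond to the orbits $O$ of $\Delta$ on $\Irr(\Delta_F)$. The projection for $O$ has trace $|O|\theta(1)^2/|\Delta_F|$, where $\theta\in O$.

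\begin{prop}\label{center}
The shift on $\cZ$ is Bernoulli, with entropy $h-2\delta$. This entropy is positive if $\Delta\ne1$.
\end{prop}

\begin{prf}
Consider the action on $\Irr(\Delta_{F_n})$ of the generating subgroups in Lemma \ref{gen}. Those supported inside $F_n$ or outside $F_n$ act trivially. There are at most a constant times $n^{r-1}$ others, and each is a normal subgroup of order $|\Delta_{F_\kappa}|$. So $\log|O|$ is at most a constant times $n^{r-1}$ for every orbit $O$. It follows that
$$
H(\cZ(F_n))=\log|\Delta_{F_n}|-2\delta(\Delta_{F_n})+o(n^r).
$$
Thus the net $\cZ(\cdot)$ has entropy $h-2\delta$. If $\Delta_{F_n}\ne1$ there are at least two orbits, and the entropy is positive by Lemma \ref{net}.

For fixed $n$, the translates of $\cZ(F_n)$ define a finite valued stationary process. It satisfies the hypothesis of (E2), so it generates a Bernoulli factor. These factors increase to $\cZ$, so $\cZ$ is Bernoulli by (E1). The translates of $\cZ(F_n)$ by $F_m$ lie in $\cZ(F_{m+n})$. Hence each factor, and therefore $\cZ$, has Kolmogorov--Sinai entropy at most $h-2\delta$. So $\cZ$ is conjugate to the tensor shift of a commutative finite dimensional algebra. By Lemma \ref{net}, its Kolmogorov--Sinai entropy is exactly $h-2\delta$.
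\end{prf}

\head{6. THE REGISTER FORM}

\head{6.1 Reduction to registers}

Let $T$ be a free ergodic measure preserving action of $\Z^r$ on a standard probability space $(X,\mu)$, and let $[x]$ be the orbit of $x$. Call a measurable function $m:X\to\{1,2,\ldots\}$ {\it admissible} if $\int\log m\,d\mu<\infty$ and only finitely many primes divide its values. Place a {\it register} $\Mat_{m(y)}$ at each point $y$, and form the direct integral
$$
\cM(X,m)=\int_X^\oplus\ \bigotimes_{y\in[x]}\Mat_{m(y)}\ d\mu(x).
$$
Each tensor product is completed with respect to its unique trace. The fibers at $x$ and $T^tx$ are the same algebra, so $(\sigma^tf)(x)=f(T^tx)$ makes this a tracial system. For example,
\begin{equation}\label{model}
D^{\otimes\Z^r}=\cM(X,m),
\end{equation}
where $X$ is the Bernoulli process with weights $p_i$, and $m(x)=d_i$ when $x^0=i$. In this case $\int\log m\,d\mu=\delta(D)$.

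We will put $L(\Delta)$ in this form. Assume $\Delta\ne1$. Let $X$ be the set of families $x=(x_F)$, where $x_F$ is a minimal projection of $\cZ(F)$ and $x_{F'}\le x_F$ for $F\subset F'$. The trace defines a measure $\mu$ with $\cZ=L^\infty(X,\mu)$. The shift corresponds to $(T^tx)_F=\sigma^{-t}x_{F+t}$. By Proposition \ref{center}, this action is free and ergodic.

Put $\cA_x(F)=\CC[\Delta_F]x_F$. The group $\Delta$ permutes its simple summands transitively. So it has no nonzero proper $\Delta$-invariant ideal, and it has a unique $\Delta$-invariant tracial state. For $F\subset F'$, multiplication by $x_{F'}$ is therefore a trace preserving unital embedding $\cA_x(F)\to\cA_x(F')$. Let $\cA_x$ be the union of these algebras and $\tau_x$ its trace.

For $a\in\CC[\Delta]$ and $z\in\cZ(F)$, we have $\tau(az)=\int z(x)\tau_x(a)\,d\mu$. Thus $L(\Delta)$ is the direct integral of the tracial completions of the $\cA_x$. The shift $\sigma^{-t}$ identifies $\cA_x$ with $\cA_{T^tx}$.

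For a cube $Q$, let $Q^\circ$ be the cube left after removing $\kappa$ layers from every face, with $\kappa$ as in Lemma \ref{gen}. The algebra $\cA_x(Q)$ need not be simple. The next lemma shows that its summands cannot be told apart from inside $Q^\circ$.

\begin{lem}\label{split}
For every $x$ and every cube $Q$ there is a full matrix algebra $N_Q$ with unital inclusions
$$
\cA_x(Q^\circ)\subset N_Q\subset\cA_x(Q).
$$
The size of its matrices divides $|\Delta_Q|$.
\end{lem}

\begin{prf}
A translate of $F_\kappa$ either lies in $Q$ or misses $Q^\circ$. So by Lemma \ref{gen}, $\Delta$ is the product of $\Delta_Q$ and the centralizer of $\Delta_{Q^\circ}$. Hence this centralizer is transitive on the orbit in $\Irr(\Delta_Q)$ belonging to $x_Q$.

Let $\theta$ be a unitary representation in the orbit, of degree $d$. We can list the orbit as $\theta_i(g)=\theta(c_i^{-1}gc_i)$, where each $c_i$ centralizes $\Delta_{Q^\circ}$. The $\theta_i$ identify $\cA_x(Q)$ with $\bigoplus_i\Mat_d$, and they agree on $\Delta_{Q^\circ}$. Take $N_Q$ to be the diagonal copy of $\Mat_d$.
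\end{prf}

\begin{thm}\label{register}
If $\Delta\ne1$, then $L(\Delta)$ is conjugate to $\cM(X,m)$ for an admissible $m$.
\end{thm}

\begin{prf}
We first use $x$ to mark nested cubes on the time axis. Let $1=n_0<n_1<\cdots$ be chosen below, with $n_1>2\kappa$. For $k\ge1$, let $Y_k$ be given by (E3) with $n=n_k$ and $\epsilon=2^{-k}$. The {\it blocks of level $k$} of $x$ are the cubes $s+F_{n_k}$ with $T^sx\in Y_k$. We call $s$ the {\it corner}. Blocks of the same level are disjoint.

Put $E_k=[-n_{k-1},n_{k-1}]^r$. A given point is a corner of level $k$ with probability at most $n_k^{-r}$. So the probability that some block $Q$ of level $k$ meets $E_k$, but $E_k\not\subset Q^\circ$, is at most
$$
n_k^{-r}\left((n_k+2n_{k-1})^r-(n_k-2n_{k-1}-2\kappa)^r\right).
$$
Choose $n_k>2n_{k-1}+2\kappa$ so large that this is at most $2^{-k}$. By the Borel--Cantelli lemma, for almost every $x$ and all large $k$, the origin lies in a block $Q_k$ of level $k$ with $E_k\subset Q_k^\circ$. In particular only finitely many blocks have corner $0$. We discard an invariant null set so that this holds everywhere.

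Call a block {\it good} if it is contained in $Q^\circ$ for every block $Q$ of higher level that it meets. Two good blocks are either disjoint or nested. For all large $j$ and all $k>j$ we have $Q_j\subset E_k\subset Q_k^\circ$, so $Q_j$ is good. Hence every finite set lies in $Q_k^\circ$, with $Q_k$ good, for all large $k$.

For each good block $Q$, choose $N_Q$ by Lemma \ref{split}. The algebras of disjoint blocks commute. If a good block $Q'$ is properly contained in $Q$, then
$$
N_{Q'}\subset\cA_x(Q')\subset\cA_x(Q^\circ)\subset N_Q.
$$
The maximal such $Q'$ are disjoint, so their algebras generate a full matrix subalgebra of $N_Q$. Let $W_Q$ be its commutant in $N_Q$, and choose an isomorphism $W_Q\simeq\Mat_{w(Q)}$. By induction on the level, $N_Q$ is the tensor product of the $W_{Q'}$ over all good $Q'\subset Q$, including $Q$. Every element of $\cA_x$ lies in some $N_Q$. Therefore
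\begin{equation}\label{tensor}
\cA_x=\bigotimes_{Q\ \mathrm{good}}W_Q .
\end{equation}

We make each choice after translating the corner of $Q$ to the origin. We let $N_Q$ depend only on the level and on $x_Q$. We let the isomorphism for $W_Q$ depend only on these and on the pattern of good blocks in $Q$. There are finitely many possibilities at each level. So the choices are measurable and commute with the shift.

Let $m(x)$ be the product of $w(Q)$ over the good blocks with corner $0$. Collect the factors of (\ref{tensor}) with corner $t$, in order of level, into a register at $T^tx$. This gives isomorphisms $\cA_x\to\bigotimes_{y\in[x]}\Mat_{m(y)}$ of algebraic tensor products. They preserve the trace because the trace is unique. They therefore extend to a conjugacy $L(\Delta)\to\cM(X,m)$.

Only primes dividing $|A|$ divide the values of $m$. Let $m_k(x)$ be the product of $w(Q')$ over the good blocks $Q'$ with corner $0$ that lie in a good block of level $k$. Then $m_k\to m$ pointwise, and $m_k=1$ outside the sets $T^tY_k$, $t\in F_{n_k}$. For $y\in Y_k$, the product of $m_k(T^ty)$ over $t\in F_{n_k}$ is either $1$ or the matrix size of the algebra of the block $F_{n_k}$. Hence
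$$
\int\log m_k\,d\mu\le\mu(Y_k)\,n_k^r\log|A|\le\log|A|.
$$
By Fatou's lemma, $m$ is admissible.
\end{prf}

\head{6.2 Change of register size}

We now show that only the mean logarithmic size of the registers matters. Registers of different prime sizes cannot be exchanged exactly on a finite set, since $2^i\ne3^j$ for positive $i,j$. We exchange them approximately on larger and larger sets, with summable errors.

\begin{lem}\label{dioph}
Let $p$ be an odd prime, $\alpha=\log p/\log2$, and $a>0$. There are integers $u_k,u_k'$, $k\ge0$, with $u_0=u_0'=0$, such that $u_k\ge2u_{k-1}$, $u_k'\ge2u_{k-1}'$, $2^{-k}u_k\to a$, and $|u_k\alpha-u_k'|\to0$ exponentially fast.
\end{lem}

\begin{prf}
By Baker's lower bound for linear forms in logarithms \cite{BA}, there is $\omega>0$ such that $|q\alpha-q'|\ge(2q)^{-\omega}$ for all integers $q\ge1$ and $q'$. For $L\ge1$, Dirichlet's theorem gives coprime $q,q'$ with $1\le q\le L$ and $|q\alpha-q'|\le1/L$. Then $2q\ge L^{1/\omega}$.

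An interval of length $L$ contains $q$ consecutive integers $u$. Modulo $1$, the numbers $u\alpha$ are within $1/q$ of $q$ equally spaced points. So one of them is within $2/q\le4L^{-1/\omega}$ of an integer.

For $k\ge k_0$, apply this with $L=2^{k/2}$ to choose $u_k\in[a2^k-5L,\,a2^k-4L]$, and let $u_k'$ be the integer nearest $u_k\alpha$. For $k<k_0$ put $u_k=u_k'=0$. For $k>k_0$ we have $u_k-2u_{k-1}\ge(4\sqrt2-5)2^{k/2}$. So all the conditions hold if $k_0$ is large.
\end{prf}

\begin{thm}\label{merge}
Let $T$ be free and ergodic, and let $m,m'$ be admissible. If $\int\log m\,d\mu=\int\log m'\,d\mu$, then $\cM(X,m)$ and $\cM(X,m')$ are conjugate.
\end{thm}

\begin{prf}
Write $m\sim m'$ if there is a measurable family of trace preserving isomorphisms of the fibers which depends only on the orbit. Such a family gives a conjugacy. The relation is an equivalence, and it respects products of functions, by taking tensor products of fibers.

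{\it Step 1. If $\int j\,d\mu=\int j'\,d\mu<\infty$, then $p^j\sim p^{j'}$.} The sets $\{(y,i):1\le i\le j(y)\}$ and $\{(y,i'):1\le i'\le j'(y)\}$ have the same finite measure in $X\times\N$. Enumerate the triples $(t,i,i')$. For each in turn, match $(y,i)$ in the first set with $(T^ty,i')$ in the second whenever both are still unmatched. The two remainders have equal measure. If it were positive, ergodicity would give a triple that should have matched part of them. So we have a bijection within almost every orbit. Use it to permute the tensor factors $\Mat_p$.

{\it Step 2. For an odd prime $p$ and $a>0$, there are $j,j'$ with $\int j\,d\mu=a$, $\int j'\,d\mu=a\alpha$, and $p^j\sim2^{j'}$.} By (E4), each orbit is divided into {\it $k$-classes} of size $2^k$, for every $k\ge0$. Each $k$-class is an ordered pair of $(k-1)$-classes, and any two points of the orbit eventually lie in the same class.

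Take $u_k,u_k'$ from Lemma \ref{dioph}. For $k\ge1$, give each $k$-class a register of size $g_k=p^{u_k-2u_{k-1}}$, stored at its first point. Almost every point is first in only finitely many classes. This defines a function $p^j$ with
$$
\int j\,d\mu=\sum_{k\ge1}2^{-k}(u_k-2u_{k-1})=a.
$$
Define $2^{j'}$ in the same way from $g_k'=2^{u_k'-2u_{k-1}'}$. Then $\int j'\,d\mu=a\alpha$.

The registers of a $k$-class and all its subclasses form the algebra of operators on
$$
E_k=E_{k-1}\otimes E_{k-1}\otimes\CC^{g_k},\qquad E_0=\CC .
$$
Define $E_k'$ similarly. The dimensions are $p^{u_k}$ and $2^{u_k'}$. So $\epsilon_k=|\log(\dim E_k/\dim E_k')|$ tends to $0$ exponentially fast, and $|\log(g_k/g_k')|\le\epsilon_k+2\epsilon_{k-1}$.

We construct partial isometries $V_k:E_k\to E_k'$ of the largest possible rank. Let $V_0=1$. Let $J_k:\CC^{g_k}\to\CC^{g_k'}$ be a partial isometry of largest rank, and let $V_k$ extend
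$$
U_k=V_{k-1}\otimes V_{k-1}\otimes J_k .
$$
With $\eta_k=\epsilon_k+4\epsilon_{k-1}$, the rank of $U_k$ is at least $e^{-\eta_k}\ge1-\eta_k$ times each of $\dim E_k$ and $\dim E_k'$. Put $\phi_k(b)=V_kbV_k^*$.

Let $\iota$ be the inclusion of the operators of the first or of the second subclass, on either side. We claim that, for $\|b\|\le1$,
\begin{equation}\label{cauchy}
\|\phi_k(\iota b)-\iota\phi_{k-1}(b)\|_2\le3\sqrt{\eta_k}.
\end{equation}
Indeed,
$$
\phi_k(\iota b)-U_k(\iota b)U_k^*=(V_k-U_k)(\iota b)V_k^*+U_k(\iota b)(V_k-U_k)^*.
$$
Also $U_k(\iota b)U_k^*$ is $\iota\phi_{k-1}(b)$ times a projection that dominates $U_kU_k^*$. So the difference in (\ref{cauchy}) is a sum of three operators, each of norm at most $1$ and rank at most $\eta_k\dim E_k'$. This proves the claim.

Fix an orbit. An element $b$ involving finitely many registers belongs to the algebra of a $k$-class for all large $k$. By (\ref{cauchy}), the bounded sequence $\phi_k(b)$ converges in $\|\cdot\|_2$ to an element $\phi(b)$ of the second fiber. Moreover, for $b$ in the algebra of a $k$-class,
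\begin{equation}\label{tail}
\|\phi(b)-\phi_k(b)\|_2\le3\|b\|\sum_{i>k}\sqrt{\eta_i}.
\end{equation}
The normalized ranks of $1-V_k^*V_k$ and $1-V_kV_k^*$ tend to $0$, and $\dim E_k/\dim E_k'\to1$. Hence $\phi$ preserves products, adjoints, the identity, and the trace. It extends to a normal embedding of the first fiber in the second.

Let $b'$ involve finitely many registers of the second fiber. By (\ref{tail}), the distance from $\phi(V_k^*b'V_k)$ to $V_kV_k^*b'V_kV_k^*$ tends to $0$, and the latter tends to $b'$. So the range of $\phi$ is dense in $\|\cdot\|_2$, and $\phi$ is onto. The map $\phi$ is a limit of measurable maps. It depends only on the orbit, since any two points eventually lie in the same class. This completes Step 2.

Finally, write $m$ as a finite product of functions $p^j$. By Steps 1 and 2, each is equivalent to a power of $2$ with the same mean logarithm. So $m$ is equivalent to a power of $2$ with the same mean logarithm, and so is $m'$. Step 1 now gives $m\sim m'$.
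\end{prf}

\head{7. FOURIER EQUIVALENCE}

We can now show that convolution on any group system has a memoryless form.

\begin{thm}\label{bern}
Let $C$ be a group system on $\Z^r$ over a finite group, with rate $h$ and degree rate $\delta$. There is a finite dimensional $C^*$-algebra $D$ with a faithful tracial state such that
$$
c(D)=h-2\delta,\qquad\delta(D)=\delta.
$$
For every such $D$, the convolution algebra $L(\Delta)$ is conjugate to the tensor shift $D^{\otimes\Z^r}$.
\end{thm}

\begin{prf}
If $\Delta=1$, then $h=\delta=0$ and $D=\CC$. Assume $\Delta\ne1$. By Proposition \ref{center} and Theorem \ref{register}, $L(\Delta)$ is conjugate to $\cM(X,m)$, where $X$ is Bernoulli of entropy $c=h-2\delta>0$ and $m$ is admissible. Put $\beta=\int\log m\,d\mu$.

There is a $D$ with $c(D)=c$ and $\delta(D)=\beta$. If $\beta=0$, take $D$ commutative. Otherwise take one summand $\Mat_d$ of weight $\beta/\log d$, with $d$ so large that this weight and its complement form a distribution of entropy less than $c$. Then divide the remaining weight among finitely many one dimensional summands so that the entropy is exactly $c$.

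Let $D$ be any algebra with $c(D)=c$ and $\delta(D)=\beta$. By (\ref{model}) and (E1), $D^{\otimes\Z^r}$ is conjugate to $\cM(X,m')$, where $m'$ is admissible and $\int\log m'\,d\mu=\beta$. By Theorem \ref{merge}, it is conjugate to $L(\Delta)$. Comparing entropies, by Lemma \ref{net} and Corollary \ref{exist}, gives $c+\beta=h-\delta$. Hence $\beta=\delta$.
\end{prf}

\begin{thm}\label{class}
Two group systems on $\Z^r$ over finite groups are Fourier equivalent if and only if they have the same rate and the same degree rate.
\end{thm}

\begin{proof}\end{proof}
\begin{prf}
If the two rates agree, both convolution algebras are conjugate to the same tensor shift by Theorem \ref{bern}. Conversely, a conjugacy preserves the entropy $h-\delta$ of the algebra and the entropy $h-2\delta$ of its center. These determine $h$ and $\delta$.
\end{prf}

\begin{cor}
Every group system is Fourier equivalent to its time reversal. It is Fourier equivalent to an abelian system if and only if $\delta=0$, and this holds if and only if $\Delta$ is abelian.
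\end{cor}

\begin{prf}
The map $t\mapsto-t$ takes cubes to cubes, so it preserves (\ref{rates}). If $\delta=0$, then $D$ in Theorem \ref{bern} is commutative, and hence so is $\Delta$. If $\Delta$ is abelian, its closure is an abelian group system with the same finite sequences. A system Fourier equivalent to an abelian one has $\delta=0$ by Theorem \ref{class}.
\end{prf}

Thus the failure of time symmetry found for encoders in \cite{MK} does not occur for convolution algebras, while noncommutativity contributes exactly one new invariant.

\begin{cor}
There is an algorithm which decides, from their trellis sections, whether two group systems on $\Z$ are Fourier equivalent.
\end{cor}

\begin{prf}
By (\ref{rates1}) and Corollary \ref{compute}, both rates can be computed as rational combinations of logarithms of primes. These logarithms are linearly independent over the rationals. Apply Theorem \ref{class}.
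\end{prf}

{\it Example.} By (\ref{heis}), the Heisenberg chain over $\mathbf F_2$ has $h=2\log2$ and $\delta=\frac13\log2$. It is not Fourier equivalent to any full group shift $G^\Z$, since $G$ would have order $4$ and be abelian. So $D$ in Theorem \ref{bern} cannot always be a group algebra with its usual trace.

Both rates add under direct products, so the product of three such chains has $h=6\log2$ and $\delta=\log2$. The dihedral group $G$ of order $8$ has $\delta(G)=\frac12\log2$. Hence the product of three chains is Fourier equivalent to the full shift $(G\times G)^\Z$. The two group systems are not isomorphic, since the constant sequences form an abelian group in the first and a nonabelian group in the second. The group algebras of their long windows are not isomorphic either: the largest degrees grow like $2^{3n/2}$ and $4^n$.

\renewcommand{\refname}{\normalsize REFERENCES}
\end{document}
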